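# Sampling from Truncated Gaussian Processes and Polytopes at the Cost of Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Gaussian likelihood, a Gaussian process posterior can be sampled by minimizing a randomly perturbed objective. We extend this method to linear inequality constraints and to factorized log-concave likelihoods whose logarithms can be efficiently approximated by piecewise polynomials. Examples include the logistic, Huber, Laplace and quantile likelihoods. For $N$ observations, we sample to total variation error $\varepsilon$ by solving $\widetilde O(\sqrt N)$ linear systems, in $\widetilde O(N^{2.38})$ real arithmetic operations overall. The dependence on $1/\varepsilon$ and on the scales of the prior and likelihood is polylogarithmic. The same bound holds for the uniform distribution on a polytope with $N$ facets, with polylogarithmic dependence on its inner and outer radii and no warm start. The sampler jointly optimizes polylogarithmically many prior samples, coupled through two auxiliary dimensions as in Parisi–Sourlas dimensional reduction. Because there are only two such dimensions, each term of the objective can be evaluated in polylogarithmic time, however sharp the likelihood is.

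## 1 Introduction

Gaussian process (GP) regression has a useful computational property: a posterior sample solves the same kind of optimization problem as the posterior mean. Lin et al. [22] use this to draw samples by stochastic gradient descent (SGD), and any other quadratic solver could take its place.

That construction needs a Gaussian likelihood. Classification, robust regression and conditioning on inequalities are usually handled by Markov chains, whose guarantees are much weaker than those for optimization. Hard constraints show the gap most clearly. When the dimension is proportional to the number of constraints $N$, one can optimize over a polytope in roughly the time needed to multiply two $N\times N$ matrices [10]. The standard bounds for sampling from it are at least cubic, even from a warm start.

We therefore ask: *can sampling by optimization close this gap for non-Gaussian likelihoods, including arbitrarily sharp ones?*

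We show that it can, in the real arithmetic model.

1. For any convex negative log-likelihood with a Lipschitz gradient, we give one strongly convex objective whose minimizer yields an $\varepsilon$-accurate posterior sample. It involves an ensemble whose size is polylogarithmic in all parameters, including the Lipschitz constant.
2. For factorized likelihoods with efficient piecewise polynomial approximations, we evaluate each data term in polylogarithmic time. We then minimize the objective within the Cohen–Lee–Song time bound for linear programming. This is our main result, Theorem 4. Given prior samples, accelerated SGD also applies, at its usual rate.
3. We deduce the same time bound for truncated Gaussians and for uniform sampling from polytopes, given bounds on the radii of the feasible set.

## 2 Optimization and Sampling in Gaussian Processes

Let $f\sim\mathrm{GP}(0,k)$, and let $\boldsymbol x=(x_1,\dots,x_N)$ satisfy $k(x_i,x_i)\le s^2$. The likelihood is $\exp(-\mathcal L(f(\boldsymbol x)))$, where $\mathcal L:\mathbb R^N\to\mathbb R$ is convex, $\nabla\mathcal L$ is $\beta$-Lipschitz, and $|\nabla\mathcal L(0)|_\infty\le G$. We take $s,\beta,G\ge1$. For $\varepsilon\in(0,1/2)$, set
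$$
n=\lceil C_0\log(Ns\beta G/\varepsilon)\rceil ,
$$
where $C_0$ is a sufficiently large absolute constant. The notation $\widetilde O$ hides a fixed power of $n$. Real arithmetic, comparisons, elementary functions, and Gaussian or uniform draws have unit cost.

Let $H_k$ be the reproducing kernel Hilbert space of $k$. Choose an orthonormal basis $\psi(\cdot)$ of $\operatorname{span}\{k(x_i,\cdot)\}\subset H_k$, of size $d\le N$. Then $f=\langle\theta,\psi(\cdot)\rangle+f^\perp$, where $\theta\sim\mathrm N(0,I_d)$, and $f^\perp$ is independent of $\theta$ and vanishes at the data. Conditioning changes only the law of $\theta$, which becomes
$$
\Pi(d\theta)\propto\exp\big(-\tfrac12|\theta|^2-U(\theta)\big)\,d\theta,\qquad U(\theta)=\mathcal L(\Psi\theta).\tag{1}
$$
Here $\Psi$ has rows $\psi_i=\psi(x_i)$. Our results hold for (1) with any $N\times d$ matrix $\Psi$ such that $d\le N$ and $|\psi_i|\le s$.

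### 2.1 Sample-then-optimize

Suppose the observations $y_i$ have Gaussian noise of variance $\sigma^2$. Building on [25, 29], the low-variance objective of Lin et al. [22] puts the random perturbation in the regularizer. In function space, their posterior sample is
$$
\operatorname*{arg\,min}_g\ \frac12\Big\|g-f-\sum_i\delta_ik(x_i,\cdot)\Big\|_{H_k}^2+\sum_i\frac{(y_i-g(x_i))^2}{2\sigma^2},\qquad \delta\sim\mathrm N(0,\sigma^{-2}I),
$$
where $f$ is a prior sample. Its correctness depends on the minimizer being affine in the noise. For nonlinear models, randomize-then-optimize [5] corrects the resulting bias using Jacobian determinants. We instead keep a Gaussian perturbation in the regularizer and enlarge the optimization problem.

### 2.2 Markov Chains and Interior Point Methods

For smooth likelihoods, fast samplers typically depend polynomially on a condition number. Examples include Hamiltonian Monte Carlo for incoherent logistic regression [19], data augmentation for probit regression [3], and high-accuracy finite-sum sampling [8]. A recent preprint obtains a subpolynomial number of queries for well-conditioned targets, with unrestricted computation between queries [26].

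For a polytope with $N$ facets in $\mathbb R^d$, the Dikin walk takes $\widetilde O(Nd)$ steps from a warm start [14], and Riemannian Hamiltonian Monte Carlo takes $\widetilde O(N^{1/3}d^{4/3})$ [12]. Both solve linear systems at every step. See [24] for an amortized ball walk and [13] for recent work using log-Laplace transforms.

Interior point methods need only $\widetilde O(\sqrt N)$ steps. Let $\omega$ and $\alpha$ be the exponent and dual exponent of matrix multiplication. Cohen, Lee and Song [10] solve linear programs in time $N^{\bar\omega+o(1)}$, up to logarithms of the accuracy and scale, where
$$
\bar\omega=\max\{\omega,\ \tfrac52-\tfrac\alpha2,\ \tfrac{13}6\}.
$$
The published bounds $\omega<2.373$ and $\alpha>0.31$ give $\bar\omega<2.38$; see [18].

## 3 Posterior Samples via a Coupled Ensemble

### 3.1 An Objective for Computing Posterior Samples

Let $L=n^{3/2}$ and $D=[-L,L]^2$. For multi-indices $m\in\mathbb N_0^2$ with $|m|=m_1+m_2\le100n^3$, define the polynomials
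$$
p_m(z)=\frac{(2\pi)^{|m|/2}z^m}{\sqrt{m!}}\sum_{j=0}^{100n^3}\frac{(-\pi|z|^2)^j}{j!}.
$$
There are $r=O(n^6)$ of them. Draw independent prior samples $f_m$, and minimize over functions $g_m\in f_m+H_k$ the objective
$$
\frac12\sum_m\|g_m-f_m\|_{H_k}^2+\int_D\mathcal L\Big(\sum_mp_m(z)\,g_m(\boldsymbol x)\Big)dz.\tag{2}
$$
In the coordinates of (1), with independent $\Xi_m\sim\mathrm N(0,I_d)$, this is
$$
\frac12\sum_m|\Theta_m-\Xi_m|^2+\int_DU\Big(\sum_mp_m(z)\,\Theta_m\Big)dz.\tag{3}
$$
Both objectives are $1$-strongly convex. We keep only the member with index $m=0$.

**Theorem 1.** *Under the assumptions of Section 2, let $(g_m^*)$ minimize (2). Let $\hat g\in f_0+\operatorname{span}\{k(x_i,\cdot)\}$ satisfy $\|\hat g-g_0^*\|_{H_k}\le e^{-n}$. Let $f'$ be a further independent prior sample, and let $\tau=e^{-n/2}$. Then the law of*
$$
\sqrt{1-\tau^2}\,\hat g+\tau f'
$$
*is within total variation distance $\varepsilon$ of the posterior. The corresponding statement holds for (3) and $\Pi$.*

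The underlying phenomenon is the dimensional reduction of Parisi and Sourlas [28]. The solution of an elliptic equation on $\mathbb R^2$ driven by white noise has a Gibbs distribution as its one-point marginal. Klein, Landau and Perez [15] and Albeverio, De Vecchi and Gubinelli [2] made this rigorous using supersymmetry.

We use a squared exponential kernel on the auxiliary plane, whose approximate features are the $p_m$. The resulting field is smooth enough to be described by few coefficients. Appendix A proves the required quantitative statement directly, by Gaussian integration by parts.

To see the role of two dimensions, take $d=1$ and $U(\theta)=\lambda\theta^2/2$, and remove all truncations. By Fourier transformation, the variance of $\Theta_0$ is
$$
\int_{\mathbb R^2}\frac{e^{-\pi|u|^2}\,du}{(1+\lambda e^{-\pi|u|^2})^2}=\int_0^1\frac{dt}{(1+\lambda t)^2}=\frac1{1+\lambda},
$$
which is the posterior variance. The first equality is specific to the plane.

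### 3.2 Evaluating the Objective

Theorem 1 alone does not give a fast algorithm. If the likelihood has a kink or a sharp wall, integrating (2) on a uniform grid or by Monte Carlo costs a power of the inverse accuracy. We avoid this cost for the following class.

**Definition 2.** A likelihood satisfying the assumptions of Section 2 is *explicit* if $\mathcal L(t)=\sum_i\ell_i(t_i)$, with $\ell_i(0)=0$, and the following holds for every $i$ and every $b\ge n$. In $\operatorname{poly}(b)$ operations, one can compute a continuous piecewise polynomial that is within $2^{-b}$ of $\ell_i$ on $[-2^b,2^b]$ and has coefficients at most $2^{\operatorname{poly}(b)}$ in magnitude. The polynomial bounds are fixed across instances.

The Gaussian, Huber and squared hinge losses are explicit. So is the logistic loss: use Taylor expansions on unit intervals for $|t|=O(b)$ and the asymptotes elsewhere.

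Convex piecewise linear losses with boundedly many pieces and slopes at most $G$ in magnitude are handled by smoothing. Their Moreau envelopes with curvature $\beta=NG^2/\varepsilon$ are piecewise quadratic and change $\mathcal L$ by at most $\varepsilon/2$ uniformly. This covers the Laplace, quantile and hinge losses.

For an explicit likelihood, the data term of (3) is
$$
\sum_{i=1}^NF_i(\Theta^T\psi_i),\qquad F_i(u)=\int_D\ell_i\Big(\sum_mu_mp_m(z)\Big)dz,\quad u\in\mathbb R^r,
$$
where $\Theta$ is the $d\times r$ matrix with columns $\Theta_m$.

**Proposition 3.** *For an explicit likelihood, $b\ge n$ and $|u|\le2^b$, both $F_i(u)$ and $\nabla F_i(u)$ can be computed to error $2^{-b}$ in $\operatorname{poly}(b)$ operations.*

The reason is that the kinks of the integrand lie on plane algebraic curves of small degree. After one variable is integrated out, only a few singular points remain. Appendix B gives the proof.

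### 3.3 Sampling in Linear Programming Time

Sampling is now a convex program with $O(N)$ blocks, each of polylogarithmic dimension and evaluation cost, linked by linear equations.

**Theorem 4.** *For an explicit likelihood, one can sample from (1) to total variation error $\varepsilon$ in $\widetilde O(N^{\bar\omega+o(1)})$ operations. The algorithm takes $\widetilde O(\sqrt N)$ steps, each solving a linear system of size $\widetilde O(N)$. Given the kernel matrix, the same bound holds for sampling the GP posterior jointly at the data and at $O(N)$ test inputs.*

No lower bound on the spectrum of the kernel matrix is needed, and the observations need not follow the model.

The proof, in Appendix C, follows the robust interior point method [10, 20, 6], in the form presented by Lee and Vempala [21]. Lee, Song and Zhang [20] treat blocks of constant dimension with given barriers. Our blocks have growing dimension and no barrier in closed form. We use the entropic barrier [7] and estimate it by sampling, as in [1, 4], but only inside individual blocks.

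### 3.4 Sampling with Stochastic Gradients

When $s^2\beta$ is moderate, stochastic gradients are cheaper and need much less memory.

**Theorem 5.** *For an explicit likelihood, suppose that $r+1$ independent prior samples are available for evaluation. Accelerated variance-reduced SGD on (2) yields a function sample within total variation distance $\varepsilon$ of the posterior. It uses $\widetilde O(s\sqrt\beta\,N^2)$ expected operations and kernel evaluations, and $\widetilde O(N)$ working memory. For (1), the expected cost is $\widetilde O(s\sqrt\beta\,Nd)$.*

Up to powers of $n$, these are the bounds that the same optimizer has for finding the posterior mode. The proof is in Appendix D.

## 4 Constraints and Polytopes

Since $\beta$ enters Theorem 4 only through its logarithm, a hard constraint can be replaced by a very steep penalty.

**Corollary 6.** *Let $\mathcal P\subset\mathbb R^d$ be given by $N\ge d$ linear inequalities. Suppose a number $R\ge2$ is known such that $\mathcal P$ contains a ball of radius $1/R$ whose center has norm at most $R$. Each of the following can be sampled to total variation error $\varepsilon$ in $N^{\bar\omega+o(1)}\operatorname{polylog}(NR/\varepsilon)$ operations:*

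1. *the standard Gaussian conditioned on $\mathcal P$;*
2. *the uniform distribution on $\mathcal P$, provided also that $\mathcal P\subset\{|\theta|\le R\}$.*

The proof is in Appendix D. After factorizing the kernel matrix, the first case covers GPs conditioned on finitely many linear inequalities among their values. Examples are noiseless class labels, bounds and orderings.

The algorithm is not given a point of $\mathcal P$, and it returns one with probability at least $1-\varepsilon$. Any faster sampler under the same hypotheses would therefore give an equally fast algorithm for linear feasibility.

## 5 Conclusion

Sample-then-optimize extends to log-concave likelihoods once a polylogarithmic ensemble is optimized jointly. For explicit likelihoods and linear constraints, the resulting objective can be minimized within the time bound for linear programming.

The results are asymptotic. The hidden powers of $n$ are large, and we have not analyzed finite-precision stability or run experiments. The running time bounds also require a factorized likelihood, although Theorem 1 does not.

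## Appendix A: The Law of the Minimizer

Write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $P$ denotes a quantity, changing from line to line, that is bounded by $(2Ns\beta Gn)^{O(1)}$ with an exponent independent of $C_0$. For large $C_0$ we therefore have $Pe^{-n/2}\le\varepsilon$.

The gradient of $U$ is $\lambda$-Lipschitz with $\lambda=N\beta s^2$, and $|\nabla U(0)|\le P$. Put $V(\theta)=|\theta|^2/2+U(\theta)$. Until Section A.3, assume that $U$ is smooth and that each of its derivatives of order at least two is bounded.

### A.1 The Field Equation and Locality

For all $m\in\mathbb N_0^2$, define
$$
c(z)=e^{-\pi|z|^2},\qquad e_m(z)=c(z)\frac{(2\pi)^{|m|/2}z^m}{\sqrt{m!}},\qquad \xi(z)=\sum_m\Xi_me_m(z),
$$
with independent $\Xi_m\sim\mathrm N(0,I_d)$. Then $\sum_me_m(z)e_m(w)=c(z-w)$ and $\int c=1$. The field $\xi$ is smooth and stationary. Sobolev embedding on unit squares gives $\|\sup_D|\xi|\|_2\le P$.

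Let $v^*\in\ell^2$ minimize the strongly convex functional
$$
\mathcal E(v)=\frac12\sum_m|v_m|^2+\int_DU\Big(\xi+\sum_mv_me_m\Big),
$$
and set $\phi=\xi+\sum_mv_m^*e_m$. Write $J(z)=\nabla U(\phi(z))$ and $(\mathcal Cu)(z)=\int_Dc(z-w)u(w)\,dw$. Optimality gives $v_m^*=-\int_De_mJ$, so
$$
\phi+\mathcal CJ=\xi\quad\text{on }\mathbb R^2.\tag{4}
$$

We first show that the linearization of (4) is local, whatever the Hessian is. The method is that of Combes and Thomas [11].

**Lemma 7.** *Let $H$ be a measurable field of symmetric matrices on $D$ with $0\preceq H\preceq\lambda I$. For continuous $u$, the equation $v+\mathcal C(Hv)=u$ has a unique solution $v=\mathcal Ru$, and*
$$
|\mathcal Ru(z)|\le|u(z)|+P\sup_{w\in D,\ |w-z|_\infty\le L/4}|u(w)|+Pe^{-n}\sup_D|u|.
$$

*Proof.* Put $S=H^{1/2}$. The operator $\mathcal C$ is positive on $L^2(D)$, so $T=S(I+S\mathcal CS)^{-1}S$ exists and has norm at most $\lambda$. Substitution shows that $v=u-\mathcal CTu$ is a solution. If $u=0$, then $(I+S\mathcal CS)Sv=0$, which gives uniqueness.

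Fix $z$ and a vector $\zeta$ of length $4/\sqrt n$. Let $W$ be multiplication by $e^{-\zeta\cdot(w-z)}$. Then $W\mathcal CW^{-1}$ is the restriction to $D$ of a convolution with Fourier multiplier
$$
\kappa\mapsto\exp\big(|\zeta|^2/4\pi-\pi|\kappa|^2+i\kappa\cdot\zeta\big).
$$
Its real part is negative only if $|\kappa|>\pi\sqrt n/8$. It is therefore at least $-e^{1-n/3}\ge-1/(2\lambda)$ everywhere.

Since $W$ commutes with $S$, the symmetric part of $I+SW\mathcal CW^{-1}S$ is at least $I/2$. Hence $\|WTW^{-1}\|\le2\lambda$. If $u$ is supported where $\zeta\cdot(w-z)\ge|\zeta|L/4=n$, then
$$
|\mathcal CTu(z)|\le\|W^{-1}c(z-\cdot)\|_{L^2}\|WTu\|_{L^2}\le O(\lambda)\,e^{-n}\|u\|_{L^2(D)}.
$$
Four such half-planes cover $\{|w-z|_\infty>L/4\}$. Split $u$ accordingly, and use $\|T\|\le\lambda$ on the remaining part. ∎

Write $J=\nabla U(0)+\bar H\phi$, where $\bar H=\int_0^1\nabla^2U(t\phi)\,dt$. Applying Lemma 7 to (4) with $\bar H$, and putting $J_*=\sup_D|J|$, gives
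$$
\|J_*\|_2+\|\phi(z)\|_2+\|J(z)\|_2\le P\qquad\text{for all }z\in\mathbb R^2.\tag{5}
$$

From now on, $H(z)=\nabla^2U(\phi(z))$ and $\mathcal R$ is the corresponding operator. For scalar $u$, write $\mathcal Ru$ for the matrix obtained by applying $\mathcal R$ to the columns of $uI_d$.

By the inverse function theorem in $C(D)$, the field $\phi$ depends smoothly on $\xi$, and its Jacobian with respect to $\Xi_m$ is $\mathcal Re_m$. The suprema of $e_m$ and $\nabla e_m$ on compact sets are summable, and $\mathcal R$ is uniformly bounded. This justifies the termwise operations below.

### A.2 An Approximate Stein Identity

For $a\in\{1,2\}$, define
$$
\Gamma(z,w)=\big(\mathcal Rc(\cdot-w)\big)(z),\qquad \Omega_a(z,w)=\sum_m(\mathcal R\partial_ae_m)(z)\,(\mathcal Re_m)(w)^T.
$$
Lemma 7 gives $|\Gamma|\le P$. Since $T$ is self-adjoint, $\Gamma(z,w)^T=\Gamma(w,z)$.

**Lemma 8.** *We have $\Omega_a(z,w)=-2\pi(z-w)_a\Gamma(z,w)$. In particular, $\Omega_a(w,w)=0$.*

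*Proof.* Apply $I+\mathcal CH$ in the variable $z$ from the left, and its transposed version in $w$ from the right. These operations commute and are invertible. They send $\Omega_a$ to
$$
\sum_m\partial_ae_m(z)e_m(w)I=-2\pi(z-w)_a\,c(z-w)I.
$$
Either operation alone sends $\Gamma$ to $c(z-w)I$. Applying the one in $w$ first, we see that $z_a\Gamma$ is sent to
$$
z_ac(z-w)I+\int_Dc(z-u)\,u_aH(u)\,c(u-w)\,du.
$$
Applying the one in $z$ first, $w_a\Gamma$ is sent to $w_ac(z-w)I$ plus the same integral. Subtracting proves the claim. ∎

**Lemma 9.** *Let $\theta^*=\phi(0)$. For every smooth bounded $B:\mathbb R^d\to\mathbb R$ with bounded gradient,*
$$
\big|\mathbb E[B(\theta^*)\nabla V(\theta^*)-\nabla B(\theta^*)]\big|\le Pe^{-n}\big(\|B(\theta^*)\|_2+\|\nabla B(\theta^*)\|_2\big).
$$

*Proof.* Abbreviate $B=B(\theta^*)$ and $\nabla B=\nabla B(\theta^*)$, and define
$$
g(z)=\mathbb E[BJ(z)],\qquad\rho(z)=\mathbb E[H(z)\Gamma(z,0)\nabla B].
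$$
Uniformly in $z$, we have $|g|\le P\|B\|_2$ and $|\rho|\le P\|\nabla B\|_2$.

*Step 1: integration by parts at the origin.* We have $\xi(0)=\Xi_0$ and $e_0=c$. Gaussian integration by parts gives $\mathbb E[B\xi(0)]=\mathbb E[\Gamma(0,0)\nabla B]$. Moreover, $\Gamma(0,0)=I-\int_Dc(w)H(w)\Gamma(w,0)\,dw$. Together with (4), this yields
$$
\mathbb E[B\nabla V(\theta^*)-\nabla B]=g(0)-\int_Dc\,(g+\rho).\tag{6}
$$

*Step 2: differentiating the field.* Differentiate (4) and integrate by parts over $D$. With $\nu$ the outward normal,
$$
\partial_a\phi=\mathcal R\partial_a\xi+\mathcal Rq_a,\qquad q_a(z)=\int_{\partial D}c(z-w)J(w)\nu_a(w)\,ds(w).
$$
We have $|q_a|\le PJ_*$ everywhere, and $|q_a(z)|\le Pe^{-n}J_*$ for $|z|_\infty\le L/2$. Lemma 7 and (5) imply
$$
\|\mathcal Rq_a(z)\|_2\le P\ \text{ for all }z,\qquad\|\mathcal Rq_a(z)\|_2\le Pe^{-n}\ \text{ for }|z|_\infty\le L/4.\tag{7}
$$

*Step 3: a second integration by parts.* Expand $\mathcal R\partial_a\xi=\sum_m(\mathcal R\partial_ae_m)\Xi_m$ in $\mathbb E[BH(z)(\mathcal R\partial_a\xi)(z)]$, and integrate by parts in each coordinate of each $\Xi_m$. The derivative can fall in three places.

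- On $B$, it gives $H(z)\Omega_a(z,0)\nabla B$.
- On $H(z)$, it gives a contraction of $\nabla^3U(\phi(z))$ with $\Omega_a(z,z)$, which is zero.
- On $\mathcal R$, use the variation formula $\delta(\mathcal Ru)=-\mathcal R\mathcal C(\delta H\,\mathcal Ru)$. After summation, $\mathcal R\mathcal C$ acts on the contraction of $\nabla^3U(\phi(w))$ with $\Omega_a(w,w)$, which is again zero.

By Lemma 8, therefore,
$$
\partial_ag(z)=-2\pi z_a\rho(z)+\mathbb E[BH(z)\mathcal Rq_a(z)].
$$

*Step 4: radial integration.* Use the fundamental theorem of calculus along rays in the plane, together with $\nabla c=-2\pi zc$. This gives
$$
g(0)=-\frac1{2\pi}\int_{\mathbb R^2}\sum_a\frac{z_a}{|z|^2}\partial_a(cg)=\int_{\mathbb R^2}c\,(g+\rho)-\frac1{2\pi}\int_{\mathbb R^2}c\sum_a\frac{z_a}{|z|^2}\mathbb E[BH\mathcal Rq_a].
$$
Substitute this into (6). The integral of $c(g+\rho)$ outside $D$ is controlled by the Gaussian tail of $c$. The last integral is controlled by (7), since $c(z)/|z|$ is integrable and has mass at most $e^{-n}$ outside $\{|z|_\infty\le L/4\}$. ∎

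### A.3 Proof of Theorem 1

*Removing extra smoothness.* Convolve $U$ with a Gaussian whose variance tends to zero. This preserves convexity and $\lambda$, and the gradients converge uniformly. By strong convexity of $\mathcal E$, the minimizers converge in $\ell^2$, uniformly in the noise. The bounds (5) and Lemma 9 involve no higher derivatives, so they pass to the limit.

*From the Stein identity to total variation.* Put $\varrho=\sqrt{1-\tau^2}$ and $Y=\varrho\theta^*+\tau Z$, with an independent standard Gaussian $Z$. Let $p_Y$ be the smooth positive density of $Y$.

For $B\in C_c^\infty$, define $B_\tau(\theta)=\mathbb EB(\varrho\theta+\tau Z)$. Then
$$
\nabla B_\tau(\theta)=\varrho\,\mathbb E\nabla B(\varrho\theta+\tau Z)=\frac\varrho\tau\,\mathbb E[ZB(\varrho\theta+\tau Z)].
$$
Thus $\|B_\tau(\theta^*)\|_2\le\|B(Y)\|_2$, and both $\|\nabla B_\tau(\theta^*)\|_2$ and $|\mathbb E\nabla B(Y)|$ are at most $\|B(Y)\|_2/\tau$. Also, $\|\nabla V(Y)-\nabla V(\theta^*)\|_2\le P\tau$ and $1-\varrho\le\tau^2$. Applying Lemma 9 to $B_\tau$ gives
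$$
\big|\mathbb E[B(Y)\nabla V(Y)-\nabla B(Y)]\big|\le P(e^{-n}/\tau+\tau)\|B(Y)\|_2\le Pe^{-n/2}\|B(Y)\|_2.
$$
The expectation on the left equals $\mathbb E[B(Y)\nabla\log(p_Y/\Pi)(Y)]$. By duality in each coordinate, the relative Fisher information of $p_Y$ is at most $Pe^{-n}$. Since $V$ is $1$-strongly convex, the Bakry–Émery logarithmic Sobolev inequality and Pinsker's inequality give $\mathrm{TV}(p_Y,\Pi)\le Pe^{-n/2}$.

*Truncating the features.* Set $p_m=0$ for $|m|>100L^2$. The sums $\sum_{|m|=j}e_m(z)^2$ form a Poisson distribution with mean $2\pi|z|^2$, which is at most $4\pi L^2$ on $D$. Its mass above $100L^2$ is at most $e^{((e-1)4\pi-100)L^2}$.

On $D$, the Taylor polynomial in $p_m$ approximates $c$ with relative error at most $e^{2\pi L^2}(2\pi e/100)^{100L^2}$. Hence $|p(z)-e(z)|_{\ell^2}\le e^{-n}$ on $D$.

Define $\tilde\xi$ and $\tilde{\mathcal E}$ with $p_m$ in place of $e_m$. The minimizer of $\tilde{\mathcal E}$ is $\tilde v=\Theta^*-\Xi$, extended by zeros, where $\Theta^*$ minimizes (3). Strong convexity gives
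$$
|\tilde v-v^*|\le|\nabla\tilde{\mathcal E}(v^*)-\nabla\mathcal E(v^*)|\le\int_D\Big(e^{-n}J_*+2\lambda\big(|\tilde\xi-\xi|+e^{-n}|v^*|\big)\Big).
$$
Here $|v^*|\le4L^2J_*$ and $\|\tilde\xi(z)-\xi(z)\|_2\le\sqrt d\,e^{-n}$. Since $\Theta_0^*-\theta^*=\tilde v_0-v_0^*$, we obtain $\|\Theta_0^*-\theta^*\|_2\le Pe^{-n}$.

The coordinate vector $\hat\theta$ of $\hat g$ obeys the same bound. Conditioning on everything except $Z$ shows that replacing $\theta^*$ by $\hat\theta$ in $Y$ costs at most $\mathbb E|\hat\theta-\theta^*|/\tau\le Pe^{-n/2}$ in total variation.

Finally, the remaining component of the output is $\varrho f_0^\perp+\tau f'^\perp$. It has its prior law and is independent of $Y$, as required. ∎

## Appendix B: Integration over the Auxiliary Plane

We integrate one variable at a time, in the spirit of algorithms for semi-algebraic volumes [17]. We use the following fact.

**Result 10** ([27]). *All complex roots of a degree-$b$ polynomial whose roots have modulus at most $2^b$ can be approximated to error $2^{-b}$ in $\operatorname{poly}(b)$ operations.*

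*Proof of Proposition 3.* The gradient of $F_i$ is $P$-Lipschitz, so finite differences reduce gradients to function values.

Rescale $D$ to $[-1,1]^2$, and replace $\ell_i$ by a sufficiently accurate piecewise polynomial. On the relevant range, this is a constant plus $\operatorname{poly}(b)$ terms of the form $a(t-t_0)_+^j$, with $j\ge1$ and $|a|,|t_0|\le2^{\operatorname{poly}(b)}$. After enlarging $b$ polynomially, it suffices to compute
$$
\int_{-1}^1I(y)\,dy,\qquad I(y)=\int_{-1}^1p(x,y)_+^j\,dx,
$$
to error $2^{-b}$. Here $j$ and $\deg p$ are at most $b$, and the coefficients of $p$ are at most $2^b$ in magnitude.

*Perturbation.* For a sufficiently small $\eta=2^{-\operatorname{poly}(b)}$, round the coefficients to multiples of $\eta$ and add $\eta x^{b+1}+l\eta$, where $l\in\{0,\dots,b+2\}$. This changes the integral negligibly.

Choose $l$ so that $p(\cdot,0)$ has simple roots, none equal to $\pm1$. At most $b+2$ choices fail, because a polynomial of degree $b+1$ has at most $b$ critical values. Then
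$$
\Delta(y)=p(-1,y)\,p(1,y)\operatorname{disc}_xp(x,y)
$$
is a nonzero polynomial of degree $O(b^2)$. Its coefficients are rationals with $\operatorname{poly}(b)$ bits, computable by interpolation. Result 10 locates its roots to any error $\delta=2^{-\operatorname{poly}(b)}$.

*Analyticity.* Consider a disc in $\{|y|\le3\}$, centered on the real axis, on which $\Delta$ does not vanish. The roots of $p(\cdot,y)$ are holomorphic there and avoid $\pm1$. They are bounded by $2^{\operatorname{poly}(b)}$, since the leading coefficient is $\eta$.

Along the real diameter, the real roots stay real and keep their order. Thus $I(y)$ is a fixed signed sum of values of an $x$-antiderivative of $p^j$ at these roots and at $\pm1$. It extends holomorphically to the disc, with modulus at most $2^{\operatorname{poly}(b)}$.

*Subdivision.* Starting from $[-1,1]$, bisect an interval of half-length $h>\delta$ whenever an approximate root of $\Delta$ lies within $3h$ of its midpoint. Each level splits $O(b^2)$ intervals, so there are $\operatorname{poly}(b)$ intervals in total.

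Discard the $O(b^2)$ intervals with $h\le\delta$, whose contribution is negligible for small $\delta$. Around each remaining interval, the disc of radius $2h$ contains no root of $\Delta$. Chebyshev interpolation of $I$ therefore converges at a fixed geometric rate, and $\operatorname{poly}(b)$ nodes suffice. Integrate the interpolants exactly.

*Values at the nodes.* At a node $y$, approximate the roots of $p(\cdot,y)$ to error $\delta$, and cut $[-1,1]$ at their real parts. Integrate $p^j$ over the pieces at whose midpoint $p$ is positive. The sign can be misassigned only on a set of length $O(b\delta)$, which gives a negligible error. ∎

## Appendix C: The Interior Point Method

This appendix proves Theorem 4, with its own local notation.

For a GP, include the test inputs with $\ell_i=0$, and factor the kernel matrix as $\Psi\Psi^T$ in $N^{\omega+o(1)}$ operations. By Theorem 1, it then suffices to minimize (3) to distance $e^{-n}$ with failure probability $O(\varepsilon)$. Constant multiples of $\varepsilon$ are absorbed into $C_0$.

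### C.1 Barriers

For a convex body $K\subset\mathbb R^q$, let $A(y)=\log\int_Ke^{\langle y,x\rangle}dx$. Then $\nabla A(y)$ and $\Sigma(y)=\nabla^2A(y)$ are the mean and covariance of the density proportional to $e^{\langle y,x\rangle}$ on $K$. Write $|v|_\Sigma=(v^T\Sigma v)^{1/2}$.

**Result 11** ([7, 9]). *The function $A$ is self-concordant, and its conjugate is a $q$-self-concordant barrier for $K$. In particular, with $\Sigma=\Sigma(y)$:*

1. *if $|y'-y|_\Sigma\le m<1$, then $(1-m)^2\Sigma\preceq\Sigma(y')\preceq(1-m)^{-2}\Sigma$;*
2. *$|y|_\Sigma\le\sqrt q$;*
3. *if $|x-\nabla A(y)|_{\Sigma^{-1}}<1$, then $x\in K$;*
4. *$\langle y,x-\nabla A(y)\rangle\le q$ for all $x\in K$.*

**Result 12** ([23]). *Suppose $K$ contains a given unit ball, lies in a concentric ball of radius $R$, and has a membership oracle. The density above can be sampled to total variation error $\delta$ using $\operatorname{poly}(q,\log(R(1+|y|)/\delta))$ queries and operations.*

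By standard concentration for log-concave laws, $\operatorname{poly}(q,1/\eta,\log(1/\delta))$ samples estimate the mean and covariance to relative accuracy $\eta$, with failure probability $\delta$.

Introduce $M=N+d$ blocks. For $i\le N$, let $u_i=\Theta^T\psi_i$, with the function $F_i$ of Section 3.2. For $j\le d$, let $u_{N+j}$ be row $j$ of $\Theta$, and let $F_{N+j}$ be half the squared distance to row $j$ of $\Xi$. The objective (3) is then $\sum_iF_i(u_i)$.

Except with probability $Pe^{-n}$, we have $|\Xi|\le e^n$. Strong convexity then gives $|u_i^*|\le e^{3n}$ at the minimizer, and $|F_i|\le e^{7n}$ on that ball. With $q=r+1$, set
$$
K_i=\{(u,\vartheta):|u|\le e^{3n},\ F_i(u)\le\vartheta\le e^{10n}\}\subset\mathbb R^q.
$$
Let $\mathcal V$ be the subspace of vectors $x=((u_i,\vartheta_i))_i$ whose $u$-coordinates arise from some $\Theta$. We maximize $\langle c,x\rangle=-\sum_i\vartheta_i$ over $\mathcal V\cap\prod_iK_i$.

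### C.2 Following the Central Path

We maintain $t>0$, $x\in\mathcal V$ and $y\in tc+\mathcal V^\perp$. Define
$$
\rho_i=x_i-\nabla A_i(y_i),\qquad\Sigma_i=\nabla^2A_i(y_i),\qquad\gamma_i=|\rho_i|_{\Sigma_i^{-1}}.
$$
Let $\gamma_0$ be a sufficiently small absolute constant, and put
$$
\mu=\frac{\log(200M)}{\gamma_0},\qquad\eta=\frac{\gamma_0}\mu,\qquad h=\frac{\gamma_0\eta}{\sqrt{qM}},\qquad\Phi=\sum_ie^{\mu\gamma_i}.
$$

Start at $x_i^0=(0,e^{10n}/2)$, with $t=e^{-13n}$ and $y=tc$. After rescaling the coordinates, each block's density has bounded support and is within $O(e^{-3n})$, in total variation, of the uniform law on a unit cylinder centered at $x_i^0$. Thus initially $\gamma_i\le1/\mu$ and $\Phi\le200M$.

The algorithm holds estimates satisfying
$$
|\bar\rho_i-\rho_i|_{\Sigma_i^{-1}}\le\eta,\qquad e^{-\eta}\Sigma_i\preceq\bar\Sigma_i\preceq e^\eta\Sigma_i.\tag{8}
$$
Set $\bar\gamma_i=|\bar\rho_i|_{\bar\Sigma_i^{-1}}$ and $\bar w_i=e^{\mu\bar\gamma_i}\mathbf 1\{\bar\gamma_i\ge1/\mu\}$. Put $a_i=\eta\bar w_i/|\bar w|$ and $v_i=-a_i\bar\rho_i/\bar\gamma_i$, with both equal to zero when $\bar w_i=0$. Solve
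$$
\delta x-\bar\Sigma\,\delta y=v,\qquad\delta x\in\mathcal V,\quad\delta y\in\mathcal V^\perp,\tag{9}
$$
and update $(x,y,t)$ to $(x+\delta x,\ (1+h)y+\delta y,\ (1+h)t)$.

Orthogonality of $\delta x$ and $\delta y$ shows that (9) has a unique solution, and that $|\delta x|_{\bar\Sigma^{-1}}^2+|\delta y|_{\bar\Sigma}^2\le\eta^2$. Hence the block movements
$$
m_i=|\delta x_i|_{\bar\Sigma_i^{-1}}+|\delta y_i|_{\bar\Sigma_i}+h\sqrt q
$$
satisfy $|m|\le3\eta$.

**Lemma 13.** *Under (8), each step preserves $\Phi\le200M$. In particular, $\gamma_i\le\gamma_0$ throughout.*

*Proof.* By (8), $|\bar\gamma_i-\gamma_i|\le2\eta$. If $\bar w_i\ne0$, then $a_i/\bar\gamma_i\le\gamma_0$, and
$$
|\rho_i+v_i|_{\Sigma_i^{-1}}\le\Big(1-\frac{a_i}{\bar\gamma_i}\Big)\gamma_i+\frac{a_i\eta}{\bar\gamma_i}\le\gamma_i-\frac{a_i}2.
$$
The final bound also holds when $\bar w_i=0$.

By parts 1 and 2 of Result 11, the new residual differs from $\rho_i+v_i$ by $O(\eta m_i+h\sqrt q)$ in this norm. The norm itself changes by a factor $1+O(m_i)$. For an absolute constant $C$, we obtain
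$$
\gamma_i^+\le\gamma_i+\Delta_i,\qquad\Delta_i=-a_i/2+C(\gamma_0m_i+h\sqrt q).
$$
The second part of $\Delta$ has Euclidean norm at most $4C\gamma_0\eta$. Thus $|\Delta|\le\eta$ and $\Phi^+\le e^{\gamma_0}\Phi$, which settles the case $\Phi\le100M$.

Otherwise, the vector with entries $w_i=e^{\mu\gamma_i}$ has norm at least $100\sqrt M$. Where $\bar w_i=0$, we have $w_i\le3$. Elsewhere, $w_i$ and $\bar w_i$ agree within a factor $e^{2\gamma_0}$. It follows that $\langle w,a\rangle\ge\eta|w|/2$, and therefore
$$
\Phi^+-\Phi\le\mu\langle w,\Delta\rangle+\mu^2|w||\Delta|^2\le\mu\eta|w|\big(-\tfrac14+4C\gamma_0+\gamma_0\big)\le0.\qquad∎
$$

By Result 11, each $x_i$ lies in $K_i$, and every feasible $x'$ satisfies
$$
t\langle c,x'-x\rangle=\langle y,x'-x\rangle\le M(q+\gamma_0\sqrt q)\le2qM.
$$
Stop when $t\ge4qMe^{2n}$, which takes $T=\widetilde O(\sqrt M)$ steps. The objective gap is then at most $e^{-2n}/2$, so $|\Theta-\Theta^*|\le e^{-n}$.

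Each $K_i$ contains the unit ball about $x_i^0$. Applying part 4 of Result 11 on these balls gives $\sum_i|y_i|\le2qM+t\langle c,x-x^0\rangle\le e^{O(n)}$. Every call to Result 12 therefore needs only $\operatorname{poly}(n)$ queries.

### C.3 Maintaining the Estimates

To *refresh* a block is to estimate its mean and covariance to accuracy $\gamma_0\eta$, and to reset $\bar\rho_i$ and $\bar\Sigma_i$ accordingly.

Result 12 assumes exact membership answers, which we simulate as follows. In each call, replace $F_i$ by $F_i+\zeta$, where $\zeta$ is uniform on $[0,2^{-b}]$ and $b=\operatorname{poly}(n)$. The modified body lies between $x_i^0+(1-\zeta)(K_i-x_i^0)$ and $K_i$. For large $b$, the target therefore changes by at most $e^{-n}$ in total variation.

Fix the sampler's random choices. If it makes at most $Q=\operatorname{poly}(n)$ queries, its decision tree contains at most $2^Q$ query points. Evaluate $F_i$ to error $2^{-b-Q-n}$ using Proposition 3. A union bound over the tree shows that the probability, over $\zeta$, of any wrong answer is at most $2^{1-n}$. Thus a refresh costs $\operatorname{poly}(n)$ operations, and all refreshes succeed with probability $1-O(\varepsilon)$.

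Refresh every block initially. After step $j$, refresh block $i$ if, for some $l$ with $2^l\mid j$, its movements $m_i$ over the last $2^l$ steps sum to more than $\gamma_0\eta/(2\log_2T+2)$.

The time since a block's last refresh splits into at most $2\log_2T+2$ dyadic intervals, none of which triggered a refresh. Its total movement since then is therefore at most $\gamma_0\eta$. By part 1 of Result 11, $\rho_i$ has changed by $O(\gamma_0\eta)$, and $\Sigma_i$ by a factor $1+O(\gamma_0\eta)$. This proves (8) inductively.

Since $|m|\le3\eta$ at each step, an interval of length $2^l$ triggers $\widetilde O(\min\{4^l,M\})$ refreshes. There are $\widetilde O(M)$ refreshes in total.

### C.4 The Cost of the Linear Systems

Let $E$ be the orthogonal projector onto $\mathcal V$. Write $v=(\eta/|\bar w|)\hat v$, so that $\hat v_i$ changes only when block $i$ is refreshed. The solution of (9) is $\eta/|\bar w|$ times the upper part of the last column of
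$$
\begin{pmatrix}I&-\bar\Sigma&\hat v\\ I-E&E&0\\0&0&-1\end{pmatrix}^{-1}.
$$
If $\bar w=0$, the solution is zero. Computing $E$ and the initial inverse costs $\widetilde O(M^{\omega+o(1)})$.

Refreshing $k$ blocks changes a submatrix with $\widetilde O(k)$ rows and columns. By the Woodbury identity, one column of the new inverse costs $\widetilde O(k^{\omega+o(1)}+Mk)$. The whole inverse costs a constant number of matrix products with dimensions $\widetilde O(M)$, $\widetilde O(k)$ and $\widetilde O(M)$.

Put $a=\min\{\alpha,2/3\}$, and choose $l_*$ with $4^{l_*}\asymp M^a$. Update the stored inverse only at multiples of $2^{l_*}$. Between these updates, the number of refreshed blocks is
$$
\widetilde O\Big(\sum_{l<l_*}2^{l_*-l}4^l\Big)=\widetilde O(M^a).
$$
All column computations together therefore cost $\widetilde O(M^{1/2+a\omega+o(1)}+M^{3/2+a})$, which is at most $\widetilde O(M^{13/6+o(1)})$.

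For $l\ge l_*$ with $4^l=M^b\le M$, at most $T/2^l$ steps have $2^l$ as their largest dyadic divisor. Each needs an update of rank $\widetilde O(M^b)$. Their total cost has exponent
$$
\tfrac12(1-b)+\omega(1,b,1),
$$
where $\omega(1,b,1)$ is the rectangular multiplication exponent. This expression is convex in $b$, so on $[a,1]$ it is at most $\max\{5/2-a/2,\omega\}=\bar\omega$. Larger values of $l$ account for only $\widetilde O(1)$ full inversions. Since $M\le2N$, Theorem 4 follows. ∎

## Appendix D: Stochastic Gradients and Hard Constraints

**Result 14** ([16]). *Consider a $1$-strongly convex average of $N$ convex functions with $\Lambda$-Lipschitz gradients. Loopless Katyusha uses $O(1)$ component gradients per step in expectation. Each step contracts a Lyapunov function, in conditional expectation, by a factor $1-1/O(N+\sqrt{N\Lambda})$. This function is a positive combination of a squared distance to the optimum and two objective gaps. Its coefficients and their reciprocals are polynomially bounded in $N$ and $\Lambda$.*

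*Proof of Theorem 5.* Objective (3) is the average of the functions $\frac12|\Theta-\Xi|^2+NF_i(\Theta^T\psi_i)$. Since $|p(z)|\le2$ on $D$, we may take $\Lambda=1+16L^2N\beta s^2$.

Starting from $\Xi$, the expected Lyapunov function is at most $P$. By Result 14 and Markov's inequality, $\widetilde O(Ns\sqrt\beta)$ steps reach distance $e^{-n}$ with probability at least $1-\varepsilon$.

The square root of the Lyapunov function is $P$-Lipschitz in the iterates, because the square root of a smooth convex objective gap is Lipschitz. A gradient error $2^{-b}$ therefore adds at most $P2^{-b}$ per step to its $L^2$ norm. Proposition 3 with $b=O(n)$ makes the accumulated error negligible.

In weight space, a step costs $\widetilde O(d)$ in expectation. In function space, store each $g_m-f_m$ through its $N$ representer weights. A component gradient then needs one kernel row and $\widetilde O(N)$ operations, and the memory use is $\widetilde O(N)$. Theorem 1 completes the proof. ∎

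*Proof of Corollary 6.* Write the constraints as $\langle\psi_i,\theta\rangle\le b_i$ with $|\psi_i|=1$, and let $\theta_0$ be the center of the inner ball. Take $\ell_i(t)=\frac\beta2(t-b_i)_+^2$, up to an additive constant. Since $b_i\ge-R$, this likelihood is explicit, with $s=1$ and $G=\beta R$.

Conditioned on $\mathcal P$, the law (1) is exactly the truncated Gaussian. It remains to bound its mass outside $\mathcal P$.

Let $m(\theta)=\max_i(\langle\psi_i,\theta\rangle-b_i)_+$, and let $\gamma$ be standard Gaussian measure. Every constraint has slack at least $1/R$ at $\theta_0$, so
$$
\{m\le t\}\subset\theta_0+(1+Rt)(\mathcal P-\theta_0).
$$
For $u\ge0$, we have $|\theta+u(\theta-\theta_0)|^2\ge|\theta|^2-uR^2/2$. A change of variables then gives $\gamma\{m\le t\}\le e^{\Lambda t}\gamma(\mathcal P)$, where now $\Lambda=R(d+R^2)$. Hence
$$
\Pi(\mathcal P^c)\le\frac1{\gamma(\mathcal P)}\int_{m>0}e^{-\beta m^2/2}\,d\gamma\le\int_0^\infty\beta t\,e^{-\beta t^2/2}\,(e^{\Lambda t}-1)\,dt.
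$$
This is at most $\varepsilon$ when $\sqrt\beta$ is a sufficiently large multiple of $\Lambda/\varepsilon$. Then $n=O(\log(NR/\varepsilon))$, and Theorem 4 proves the first claim.

For the second claim, scale $\mathcal P$ by $\sqrt\varepsilon/R$. The Gaussian density varies by a factor at most $e^{\varepsilon/2}$ on the scaled polytope, whose inner radius is at least $\sqrt\varepsilon/R^2$. Apply the first claim and scale back. ∎
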